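# Confidence Sets in Chance Constrained Problems with Nonsmooth Densities and Generic Objectives

Claude

*Autonomous unpublished manuscript*

**Keywords:** kernel density estimator, chance constraints, universal confidence set, cube root rate, generalized Radon transform

**Mathematics Subject Classification:** 62G07, 62G15, 62G20, 90C15, 90C31

## Abstract

A linear objective in $d\ge 4$ variables is maximized under a joint chance constraint whose distribution is known only through $n$ observations. The density is assumed to be bounded and of bounded support, but it need not be continuous, and no growth condition is imposed. Each inequality in the constraint depends on its own $d$-dimensional random vector and satisfies a curvature condition. Linear inequalities with random coefficients and a fixed nonzero right-hand side qualify. We consider solutions in the interior of the deterministic feasible set.

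When the density is replaced with a kernel estimator, the error of the solution is of order $n^{-(d-1)/(2d)}$. If the objective vector and the probability level are drawn at random, this holds as a concentration inequality for every $n$, uniformly over the densities, and no estimator has a better rate. For each density and almost every objective and level we obtain asymptotically exact confidence sets of this diameter, whereas Sample Average Approximation does not converge faster than $n^{-1/3}$.

## 1 Introduction

A decision maker who has to respect a chance constraint seldom knows the distribution behind it. The problem is solved with an estimate, and one would like to know how far the resulting decision is from the optimal one.

Universal confidence sets ([13], [18]) answer this question for each sample size. They combine a uniform bound for the estimated functions with a growth function of the true problem. The uniform bound is at best of order $n^{-1/2}$, so quadratic growth leads to the radius $n^{-1/4}$. The same square root appears in the stability theory of Henrion and Römisch [6]. Vogel and Seeger [19] provided the necessary bounds for kernel estimators of Hölder continuous or twice differentiable densities. They also suggested that smoothing is useful for chance constraints, above all numerically, as soon as the distribution is continuous.

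We ask whether there is a statistical gain in this situation, where nothing is known about the smoothness of the density. The natural competitor is Sample Average Approximation (SAA), which uses the empirical measure [10]. Peña-Ordieres, Luedtke and Wächter [11] proved consistency and feasibility results for a smoothed approximation, and observed in experiments that its solutions vary less than those of SAA.

Statistical theory suggests that such a gain has to be paid for with smoothness. Optimizers of empirical probabilities typically converge at the rate $n^{-1/3}$ (Kim and Pollard [9]). Smoothing yields $n^{-s/(2s+1)}$ if $s$ derivatives are available (Horowitz [8]). Chen and Gao [4] showed that the latter rate is optimal for integrals of an $s$-smooth density over a hypersurface, and the gradient of a probability function is such an integral. For $s=0$ these results give no rate at all.

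We show that, for most objectives and levels, a bounded density behaves as if it had $s=(d-1)/2$ derivatives. Here is a short example. Let $Z$ have a bounded density with bounded support in $\mathbb R^d$, $d\ge4$, and consider the Value-at-Risk problem

$$\max\ c^Tx\quad\text{subject to}\quad P(Z^Tx\le 1)\ge\eta,\quad |x|\le R .$$

Insert a higher order kernel estimator with a bandwidth $h$ of order $n^{-1/d}$. For almost every $(c,\eta)$ whose solution satisfies $|x|<R$, the error of the estimated solution is of order

$$\rho_n:=n^{-\frac{d-1}{2d}} .$$

The exponent is $3/8$ for $d=4$ and increases to $1/2$ with the dimension. The bandwidth is so small that the usual consistency condition $nh^d\to\infty$ for the density estimator fails.

A heuristic explains the exponent. The sample says little about the density inside cells of side $n^{-1/d}$. A hyperplane meets about $h^{1-d}$ such cells, and each adds an unknown amount of order $h^{d-1}$ to the integral over the hyperplane. For most hyperplanes these amounts cancel like random signs, which leaves $h^{(d-1)/2}\approx\rho_n$.

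Cancellation for most hyperplanes is the classical smoothing property of Radon transforms ([7], [14]), which also underlies the projection theorems in [12]. It does not settle our question. The optimal hyperplane depends on the density, and optimization favours places where the probability function is irregular. The main step of this paper (Lemma 3) shows that for $d\ge4$ such places attract only few pairs $(c,\eta)$, uniformly over all densities. This step is related in spirit to pointwise Taylor expansions [3] and Luzin type properties [2] of Sobolev functions. That generic linear objectives have quadratic growth is a known principle, see [1], and we use a quantitative version of it.

The results have limits. They say nothing about one prescribed pair $(c,\eta)$, about $d\le 3$, or about constraints in which only the right-hand side is random. Active deterministic constraints are treated only in Section 3.2. The constants depend on $d$, and the approximate problem is assumed to be solved globally.

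Section 2 contains the model and the main theorems. Section 3 turns them into confidence sets, and Section 4 contains the proofs.

## 2 Concentration-of-Measure for the Solutions

Let $d\ge4$ and $k\ge1$. Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior, let $\mathcal Z\subset\mathbb R^d$ be compact, and let $\gamma_1,\dots,\gamma_k\in C^\infty(\mathbb R^d\times\mathbb R^d)$. The random vector $Z=(Z^1,\dots,Z^k)$ consists of $k$ blocks in $\mathbb R^d$, which may be dependent, and has the density $f$. We impose the following conditions throughout.

**(V$f$)** $f\le C_0$, and $f=0$ outside $\mathcal Z^k$.

**(V$\gamma$)** For each $l$, at each zero of $\gamma_l$ in $X\times\mathcal Z$,
$$\det\begin{pmatrix}0&(\nabla_z\gamma_l)^T\\ \nabla_x\gamma_l&(\partial_{x_i}\partial_{z_j}\gamma_l)_{i,j}\end{pmatrix}\neq0 .$$

The class of densities with (V$f$) is denoted by $\mathcal F$. Condition (V$\gamma$) is the rotational curvature condition of Phong and Stein [14], and it involves only known functions. For $\gamma=z^Tx-1$ the determinant equals $-1$. The condition also holds for the covering and collision avoidance constraints $\gamma=\pm(|x-z|^2-1)$. It fails if $\gamma$ is the sum of a function of $x$ and a function of $z$.

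Put $F(x):=P(\gamma_l(x,Z^l)\le0,\ l=1,\dots,k)$. For $\theta=(c,\eta)\in\Theta:=S^{d-1}\times(0,1)$ we consider the problem

$$\max\ c^Tx\quad\text{subject to}\quad x\in X,\quad F(x)\ge\eta . \tag{1}$$

Its feasible set need not be convex. Let $\nu$ be the uniform distribution on $\Theta$. By Lemma 2 below, for $\nu$-almost every $\theta$ the problem is either infeasible or has a unique solution $x_f(\theta)$.

For $\varepsilon>0$ let $\Theta_\varepsilon(f)$ be the set of $\theta$ for which there is a unique solution and the closed ball $B(x_f(\theta),\varepsilon)$ lies in $X$. Put $\Theta_0(f):=\bigcup_{\varepsilon>0}\Theta_\varepsilon(f)$.

The kernel and the bandwidth are chosen as follows.

**(K)** $K\in C^\infty(\mathbb R^d)$ is radial and supported in the unit ball, $\int K=1$, and $\int u^\alpha K(u)\,du=0$ for $1\le|\alpha|\le d$.

**(B)** $h=h_n$ is the power of $2$ with $n^{-1/d}\le h<2n^{-1/d}$.

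A radial bump function times a suitable polynomial in $|u|^2$ satisfies (K). Let $Z_1,\dots,Z_n$ be independent copies of $Z$ and $K_r:=r^{-d}K(\cdot/r)$. The density estimator is

$$f_n(z):=\frac1n\sum_{i=1}^n\prod_{l=1}^kK_h(z^l-Z_i^l).$$

Replacing $f$ with $f_n$ turns $F$ into $F_n(x)=\frac1n\sum_iY_h(x,Z_i)$, where

$$Y_r(x,z):=\prod_{l=1}^kY_r^l(x,z^l),\qquad Y^l_r(x,z^l):=\int_{\{\gamma_l(x,\cdot)\le0\}}K_r(u-z^l)\,du .$$

Let $\Psi_n(\theta)$ be the solution set of (1) with $F_n$ in place of $F$. Let $\tilde\Psi_n(\theta)$ be the solution set for the empirical probability function $\tilde F_n$. If the problem in question is infeasible, we define the set to be $X$.

**Theorem 1 (Uniform Concentration-of-Measure).** *For each $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon,d,k,C_0,X,\mathcal Z,K$ and the $\gamma_l$, such that for all $\kappa\ge2$*

$$\sup_{n\in\mathbb N}\ \sup_{f\in\mathcal F}\ (P_f\otimes\nu)\big\{\theta\in\Theta_\varepsilon(f)\ \text{ and }\ \Psi_n(\theta)\not\subset B(x_f(\theta),\kappa\rho_n)\big\}\le\mathcal H(\kappa):=C(\log\kappa)^{-1/d}.$$

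For the next theorem $\theta$ is fixed. Let $\hat x_n\in\Psi_n(\theta)$ be a measurable selection and $\Pi$ the orthogonal projection onto $c^\perp$. With $D_i(x):=\Pi\nabla_xY_h(x,Z_i)$ define two operators on $c^\perp$:

$$\hat H_n:=-\Pi\nabla^2F_n(\hat x_n)\Pi,\qquad\hat\Sigma_n:=\frac1{n^2}\sum_{i=1}^nD_i(\hat x_n)D_i(\hat x_n)^T .$$

**Theorem 2 (Asymptotic Normality).** *For every $f\in\mathcal F$ and $\nu$-almost every $\theta\in\Theta_0(f)$,*

$$\hat\Sigma_n^{-1/2}\hat H_n\Pi(\hat x_n-x_f(\theta))\xrightarrow{\ \mathcal D\ }N(0,I_{d-1})\qquad\text{and}\qquad c^T(\hat x_n-x_f(\theta))=O_P(n^{-1/2}).$$

*With probability tending to one, the singular values of $\rho_n\hat\Sigma_n^{-1/2}\hat H_n$ lie in a fixed compact subset of $(0,\infty)$.*

The rate in Theorem 1 cannot be improved, even in a small neighborhood of a given continuous density.

**Theorem 3 (Lower Bound).** *Let $f\in\mathcal F$ be continuous with $\max f<C_0$ and $\nu(\Theta_\varepsilon(f))>0$ for some $\varepsilon>0$, and let $b>0$. There is a $\delta>0$ such that, for all large $n$ and every estimator $\tilde x_n=\tilde x_n(Z_1,\dots,Z_n,\theta)$,*

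$$\sup_{g\in\mathcal F,\ \|g-f\|_\infty\le b}(P_g\otimes\nu)\big\{\theta\in\Theta_{\varepsilon/2}(g)\ \text{ and }\ |\tilde x_n-x_g(\theta)|\ge\delta\rho_n\big\}\ge\delta .$$

Since $\rho_n=o(n^{-1/3})$, the last theorem shows that SAA is slower at each single density.

**Theorem 4 (Empirical Measure).** *For every $f\in\mathcal F$ and $\nu$-almost every $\theta\in\Theta_0(f)$ there is a $\delta>0$ with*

$$\liminf_{n\to\infty}P_f\big\{\operatorname{dist}(x_f(\theta),\tilde\Psi_n(\theta))\ge\delta n^{-1/3}\big\}\ge\tfrac13 .$$

## 3 Applications

### 3.1 Confidence Sets for the Optimal Decision

Suppose that $\theta$ is drawn, independently of the sample, from a distribution that is concentrated on $\Theta_\varepsilon(f)$ and has a $\nu$-density bounded by $L$. For instance, $\theta$ may be a small random perturbation of a given objective and level. Choose $\kappa_0$ with $L\mathcal H(\kappa_0)\le\alpha$. By Theorem 1, for every $n$ the ball $B(\hat x_n,\kappa_0\rho_n)$ covers $x_f(\theta)$ with probability at least $1-\alpha$. This probability refers to both the sample and $\theta$. Neither a growth function nor a smoothness constant of $f$ enters the radius.

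The order of the radius is optimal at high confidence levels. In the situation of Theorem 3, consider any confidence set for which, under every $g\in\mathcal F$, the event that $\theta\in\Theta_{\varepsilon/2}(g)$ and $x_g(\theta)$ is missed has $P_g\otimes\nu$-probability at most $\delta/3$. Apply Theorem 3 to a point of this set. It follows that for large $n$ and some $g$ the diameter is at least $\delta\rho_n$ with probability at least $\delta/3$.

The factor $\kappa_0=\exp((CL/\alpha)^d)$ is too large for numerical use. Theorem 2 yields a set that is computed from the data alone:

$$\Big\{x:\ |\hat\Sigma_n^{-1/2}\hat H_n\Pi(x-\hat x_n)|^2\le\chi^2_{d-1,1-\alpha},\quad|c^T(x-\hat x_n)|\le n^{-1/2}\log n\Big\}.$$

For every $f\in\mathcal F$ and almost every $\theta\in\Theta_0(f)$, its coverage probability tends to $1-\alpha$ and its diameter is $O_P(\rho_n)$. No bias correction is needed.

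### 3.2 Linear Programs with Sign Constraints

Let $\gamma_l(x,z)=z^Tx-1$ and $X=[0,R]^d$. Take a point $\tilde x_n\in\tilde\Psi_n(\theta)$ and put $\hat I:=\{i:\tilde x_{n,i}>1/\log n\}$. Set the variables outside $\hat I$ to zero. If $|\hat I|\ge4$, apply the kernel method in dimension $|\hat I|$ to the remaining variables.

**Corollary.** *Let $f\in\mathcal F$. For almost every $\theta$ whose solution has exactly $d'\ge4$ positive coordinates, all smaller than $R$, this procedure has error $O_P(n^{-(d'-1)/(2d')})$. The confidence set from Theorem 2 for the reduced problem has asymptotic coverage $1-\alpha$.*

*Proof.* Let $I$ be the support of $x_f(\theta)$. By (12) below, $\sup_X|\tilde F_n-F|=O_P(n^{-1/2})$. Property (G3) of Lemma 2 then gives $\tilde x_n-x_f(\theta)=O_P(n^{-1/(4d)})$ for almost every $\theta$, so $P(\hat I=I)\to1$.

The problem in the variables $x_I$ again satisfies (V$f$) and (V$\gamma$), and $x_f(\theta)_I$ is its unique solution and an interior point. The map $(c,\eta)\mapsto(c_I/|c_I|,\eta)$ carries $\nu$ to the uniform distribution. It remains to apply Theorem 2 for each of the finitely many sets $I$. $\square$

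## 4 Proofs for Section 2

We quote two results. The first is the Sobolev estimate for generalized Radon transforms, see [7], [14] and [16, Ch. XI, §3]. The second is due to Erdős [5]. Surface measure is denoted by $\sigma$.

**Smoothing Theorem.** *Let $\gamma\in C^\infty(\mathbb R^{2d})$ and $a\in C_c^\infty(\mathbb R^{2d})$, and suppose that the determinant in (V$\gamma$) is nonzero at all zeros of $\gamma$ in the support of $a$. Then $g\mapsto\int_{\{\gamma(x,\cdot)=0\}}a(x,z)g(z)\,d\sigma(z)$ is bounded from the Sobolev space $H^s(\mathbb R^d)$ to $H^{s+(d-1)/2}(\mathbb R^d)$ for every real $s$.*

**Littlewood–Offord Inequality.** *If $|a_1|,\dots,|a_N|\ge a>0$ and the signs are independent and symmetric, then $\sum\pm a_i$ lies in a given open interval of length $2a$ with probability at most $N^{-1/2}$.*

Fix $\varepsilon>0$. The letter $C$ denotes constants with the dependence stated in Theorem 1. They may change from line to line. All measures are completed, so that projections of Borel sets are measurable.

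By compactness there is a $\delta_0>0$ such that (V$\gamma$) holds on a neighborhood of $X'\times\mathcal Z'$, where $X'$ and $\mathcal Z'$ are the closed $\delta_0$-neighborhoods of $X$ and $\mathcal Z$. Fix a sufficiently small power of two $r_0\le\min(1,\varepsilon,\delta_0/10)$ and put $r_j:=2^{-j}r_0$.

At a zero of $\gamma_l$ both $\nabla_x\gamma_l$ and $\nabla_z\gamma_l$ are nonzero. For a unit vector $e$, condition (V$\gamma$) also implies that $z\mapsto(\gamma_l,e^T\nabla_x\gamma_l)$ is a submersion at its zeros. Hence, uniformly in $x\in X'$ and $e$, for all small $s$ and all $t>0$,

$$\operatorname{vol}\{z\in\mathcal Z':|\gamma_l|\le s\}\le Cs,\qquad\operatorname{vol}\{z\in\mathcal Z':|\gamma_l|\le s,\ |e^T\nabla_x\gamma_l|\le t\}\le Cst. \tag{2}$$

In particular, $F$ is Lipschitz continuous on $X'$ with constant $C$.

Let $x\in X'$, $z\in\mathcal Z$ and $r\le r_0$. Writing $\{\gamma_l(x,\cdot)=0\}$ locally as a graph, we obtain

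$$|\partial_x^\alpha Y^l_r|\le C_\alpha r^{-|\alpha|},\qquad Y^l_r=\mathbf 1\{\gamma_l\le0\}\textstyle\int K\quad\text{if }|\gamma_l|>Cr. \tag{3}$$

Moreover, $\nabla_xY^l_r=-\int_{\{\gamma_l(x,\cdot)=0\}}K_r(u-z)\,\nabla_x\gamma_l/|\nabla_z\gamma_l|\,d\sigma(u)$. Inside $B(z,r)$ the surface is within $Cr^2$ of a hyperplane. With $\bar K(t):=\int_{\mathbb R^{d-1}}K(t,v)\,dv$ this gives

$$\nabla_xY^l_r(x,z)=-\frac1r\,\bar K\Big(\frac{\gamma_l}{r|\nabla_z\gamma_l|}\Big)\frac{\nabla_x\gamma_l}{|\nabla_z\gamma_l|}+O(1)\qquad\text{if }|\gamma_l(x,z)|\le Cr. \tag{4}$$

Formulas (3) and (4) hold for any smooth radial function supported in the unit ball in place of $K$.

Put $G_j(x):=\mathbb EY_{r_j}(x,Z)$, $G_\infty:=F$ and $W_j:=G_{j+1}-G_j$. By (2) and (3), $|G_j-F|\le Cr_j$ on $X'$.

Let $\mathcal Q_j$ consist of those half-open cubes of a grid with cube diameter $r_j$ that meet the $3r_0$-neighborhood of $X$. For $Q\in\mathcal Q_j$ let $Q^*$ be its closed $2r_j$-neighborhood, and define

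$$\|\varphi\|_Q:=\max_{|\alpha|\le3}r_j^{|\alpha|}\sup_{Q^*}|\partial^\alpha\varphi|,\qquad\beta(Q):=\frac1{r_j}\Big(\|W_j\|_Q+\sum_{i\ge j}\sup_{Q^*}|W_i|\Big).$$

For $x\in X$ let $Q_j(x)\in\mathcal Q_j$ be the cube containing $x$, and put $\beta_j(x):=\beta(Q_j(x))$. This number measures the roughness of $F$ near $x$ at scale $r_j$.

**Lemma 1.** $\displaystyle\sum_{j\ge0}\ \sum_{Q\in\mathcal Q_j,\ Q\cap X\ne\emptyset}r_j\,\beta(Q)^2\le C.$

*Proof of Lemma 1.* We begin with one block. For smooth $\psi$ supported in the $r_0$-neighborhood of $\mathcal Z$, let $V\psi(x):=\int_{\{\gamma_l(x,\cdot)\le0\}}\psi$. We claim that

$$\|\partial^\alpha V\psi\|_{L^2(X')}\le C_\alpha\|\psi\|_{H^{|\alpha|-(d+1)/2}} . \tag{5}$$

For $|\alpha|\ge1$ this is the Smoothing Theorem, because $\nabla V\psi$ is a surface integral of $\psi$ with the weight $-\nabla_x\gamma_l/|\nabla_z\gamma_l|$. For $\alpha=0$, Poincaré's inequality reduces the claim to a bound for $\int\varphi V\psi$ with one fixed $\varphi\in C_c^\infty(X)$ of integral one. This is the integral of $\psi$ against $z\mapsto\int_{\{\gamma_l(\cdot,z)\le0\}}\varphi$, which is smooth on $\mathcal Z'$ since $\nabla_x\gamma_l\ne0$ at the zeros. So it is bounded by a multiple of any Sobolev norm of $\psi$.

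Let $g\in L^2$ be supported in $\mathcal Z$, and put $g_j:=g*(K_{r_{j+1}}-K_{r_j})$. Then $\hat g_j(\zeta)=m(r_j\zeta)\hat g(\zeta)$, where $m$ decays rapidly and $|m(\zeta)|\le C|\zeta|^{d+1}$ by (K). Plancherel's theorem gives $\sum_jr_j^{2s}\|g_j\|_{H^s}^2\le C_s\|g\|_2^2$ for $s\ge-(d+1)/2$.

Apply Sobolev's inequality on balls of radius $r_j$. The $3r_j$-neighborhoods of the cubes have bounded overlap, so (5) yields

$$\sum_j\sum_{Q\in\mathcal Q_j}\frac{\|Vg_j\|_Q^2}{r_j}\le C\sum_j\sum_{|\alpha|\le d+3}r_j^{2|\alpha|-d-1}\|\partial^\alpha Vg_j\|_{L^2(X')}^2\le C\|g\|_2^2. \tag{6}$$

Now write $Y_{r_{j+1}}-Y_{r_j}$ as a telescoping sum of $k$ products, the $l$-th of which contains the factor $Y^l_{r_{j+1}}-Y^l_{r_j}$. In this term integrate first over $z^l$. The result is $Vg_j$, where $g$ is $f$ with the other blocks held fixed, multiplied by factors whose norms $\|\cdot\|_Q$ are at most $C$ by (3). The Leibniz rule, Minkowski's integral inequality over the other blocks, and (6) give

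$$\sum_jE_j\le C,\qquad E_j:=r_j^{-1}\sum_{Q\in\mathcal Q_j}\|W_j\|_Q^2 .$$

It remains to treat the second term of $\beta(Q)$. Let $i\ge j$. The sets $Q^*$ with $Q\in\mathcal Q_j$, $Q\cap X\neq\emptyset$, are covered by $\mathcal Q_i$, and each cube of $\mathcal Q_i$ meets at most $C$ of them. Hence $\sum_Q\sup_{Q^*}|W_i|^2\le Cr_iE_i$. By the Cauchy–Schwarz inequality,

$$\sum_j\frac1{r_j}\sum_Q\Big(\sum_{i\ge j}\sup_{Q^*}|W_i|\Big)^2\le C\sum_j\sum_{i\ge j}2^{(i-j)/2}\,\frac{r_i}{r_j}\,E_i\le C\sum_iE_i\le C.\qquad\square$$

Let $\bar\eta:=\max_XF$. For real $\eta\le\bar\eta$ and $e\in\mathbb R^d$ put $\Gamma_\eta:=\{x\in X:F(x)\ge\eta\}$ and $v(e,\eta):=\max_{x\in\Gamma_\eta}e^Tx$.

**Lemma 2.** *Let $A\ge2$. Outside a set of $\nu$-measure at most $C/A$, every $\theta$ with $\eta\le\bar\eta$ has a unique solution $x^*$ and the following properties.*

*(G1) $|v(c,\eta')-v(c,\eta)|\le A|\eta'-\eta|$ for all $\eta'\le\bar\eta$.*

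*(G2) $c^T(x^*-y)\ge|y-x^*|^2/A$ for all $y\in\operatorname{conv}\Gamma_\eta$.*

*(G3) If $G$ is upper semicontinuous and $\sup_X|G-F|\le s\le1/A$, then (1) with $G$ in place of $F$ has a solution, and all its solutions lie in $B(x^*,CAs^{1/(2d)})$.*

*Proof of Lemma 2.* We may assume that $A$ is large, and we discard the levels $\eta>\bar\eta-1/A$. The function $v(c,\cdot)$ is monotone and bounded, and so is its mean $\bar v$ over $c\in S^{d-1}$. Apply the weak type inequality for the Hardy–Littlewood maximal function to their Stieltjes measures. Outside a set of measure $C/A$ we obtain (G1), as well as $\bar v(\eta-s)-\bar v(\eta)\le As$ for all $s>0$.

For fixed $\eta$ the function $\varphi:=v(\cdot,\eta)$ is convex and Lipschitz. So $\Delta\varphi$ is a nonnegative measure with mass at most $C$ on $B(0,4)$. Let $A'\ge1$. By the same inequality, outside a set of volume $C/A'$ every $e_0$ with $1\le|e_0|\le2$ is a point of differentiability with $\Delta\varphi(B(e_0,s))\le A's^d$ for $s\le2$. The point $x^*:=\nabla\varphi(e_0)$ is then the unique solution for $c=e_0/|e_0|$.

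The function $e\mapsto\varphi(e_0+e)-\varphi(e_0)-e^Tx^*$ is convex and nonnegative. By Green's formula its mean over the sphere of radius $s\le 2$ is at most $CA's^2$. By convexity it is bounded by $C'A'|e|^2$ for $|e|\le1$, and by the Lipschitz property for all $e$. Thus for $y\in\operatorname{conv}\Gamma_\eta$,

$$(e_0+e)^T(y-x^*)\le C'A'|e|^2 .$$

The choice $e=(y-x^*)/(2C'A')$ gives (G2) with $A=8C'A'$.

In (G3) the feasible set lies between $\Gamma_{\eta+s}\ne\emptyset$ and $\Gamma_{\eta-s}$. So a solution $\hat x$ exists, and $c^T\hat x\ge c^Tx^*-As$ by (G1). The function $v(\cdot,\eta-s)-v(\cdot,\eta)$ is nonnegative and Lipschitz on the sphere and has mean at most $As$. Its maximum is therefore at most $C(As)^{1/d}$. Hence $\hat x$ is within this distance of some $y\in\operatorname{conv}\Gamma_\eta$. Applying (G2) to $y$ proves (G3). $\square$

The next lemma is the central step. It transfers the bound of Lemma 1 from most points $x$ to the solutions of most problems.

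**Lemma 3.** *For $A\ge2$ there is a set $\Theta^A\subset\Theta_\varepsilon(f)$ with $\nu(\Theta_\varepsilon(f)\setminus\Theta^A)\le C/A$ such that each $\theta\in\Theta^A$ satisfies (G1)–(G3) and, with $x^*=x_f(\theta)$,*

$$\beta_j(x^*)\le e^{CA^d}r_j^{(d-1)/2}\ \text{ for all } j,\qquad\beta_j(x^*)=o\big(r_j^{(d-1)/2}\big)\ \text{ as }j\to\infty .$$

*Proof of Lemma 3.* Let $\Theta'$ be the part of $\Theta_\varepsilon(f)$ outside the exceptional set of Lemma 2. Let $\mu$ be the image of $\nu|_{\Theta'}$ under $x_f$. For $\theta\in\Theta'$ the solution $y=x_f(\theta)$ is interior, so $F(y)=\eta$. Furthermore,

$$F(y+w)\le\eta-c^Tw/A\qquad\text{if }|w|\le r_0,\ c^Tw\ge0. \tag{7}$$

Indeed, if $c^Tw>0$, then $\eta':=F(y+w)<\eta$, and (G1) gives $c^Tw\le v(c,\eta')-v(c,\eta)\le A(\eta-\eta')$. The case $c^Tw=0$ follows by continuity.

*Step 1: few problems have their solution in a ball where $F$ is nearly affine.* For $x\in X$ put

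$$U_j(x):=1+\sum_{i\le j}\beta_i(x)/r_i .$$

On $B(x,2r_j)$ we have $\|\nabla^2G_j\|\le CU_j(x)$ and $|F-G_j|\le r_j\beta_j(x)$. Hence on this ball $F$ differs from an affine function, with gradient $-g$ say, by at most $Lr_j$, where $L:=Cr_jU_j(x)$.

Suppose that $\theta\in\Theta'$ and $x_f(\theta)\in B(x,r_j)$. Then $|\eta-F(x)|\le Cr_j$. By (7),

$$g^Tw\ge c^Tw/A-2Lr_j\qquad\text{if }|w|\le r_j,\ c^Tw\ge0 .$$

Thus $|\Pi g|\le2L$ and $g^Tc\ge1/A-2L$. If $L\le1/(4A)$, this confines $c$ to a cap of radius $CAL$ around $g/|g|$. Otherwise we use no restriction on $c$. In both cases $\mu(B(x,r_j))\le CA^{d-1}r_j\min(1,L)^{d-1}$.

Since $Q_j(x)\subset B(x,r_{j-1})$, it follows that for $j\ge1$

$$\mu(Q_j(x))\le CA^{d-1}r_j\min\big(1,r_jU_{j-1}(x)\big)^{d-1}. \tag{8}$$

*Step 2: roughness at a typical solution.* By Lemma 1,

$$\int\sum_j\frac{r_j\beta_j(x)^2}{\mu(Q_j(x))}\,d\mu(x)\le C .$$

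Let $\Theta^A$ be the set of $\theta\in\Theta'$ for which the integrand at $x=x_f(\theta)$ is at most $A$. Markov's inequality gives $\nu(\Theta'\setminus\Theta^A)\le C/A$. For such $x$, (8) yields numbers $a_j\ge0$ with $\sum a_j^2\le1$ and

$$\beta_j\le Na_j\min(1,r_jU_{j-1})^{(d-1)/2},\qquad j\ge1,\quad N:=CA^{d/2}. \tag{9}$$

*Step 3: closing the recursion.* Inserting (9) into $U_j=U_{j-1}+\beta_j/r_j$, we obtain

$$U_j\le U_{j-1}\Big(1+Na_j\min(1,r_jU_{j-1})^{(d-3)/2}\Big).$$

Lemma 1 gives $U_0\le C$. Bounding the minimum by $1$, we first get $\log U_j\le C+N\sqrt j$. Consequently $r_jU_{j-1}\le2^{-j/2}$ for $j\ge j_1:=\lceil CN^2\rceil$.

Now we use $d\ge4$, that is $(d-3)/2\ge1/2$. A second application of the recursion gives, for all $j$,

$$\log U_j\le C+N\sqrt{j_1}+N\sum_{i>j_1}2^{-i/4}\le CA^d .$$

Inserting this into (9) proves both assertions, because $a_j\to0$ and $\beta_0\le C$. $\square$

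In Lemmas 4 and 5 we fix $\theta\in\Theta^A$ and a number $T\ge1$. The letter $M$ denotes quantities of the form $(Te^{A^d})^C$, which may grow from line to line.

**Lemma 4.** *There are $\lambda\in[1/A,C]$ and a symmetric matrix $H$ with $\|H\|\le M$ and $y^THy\ge2A^{-2}|y|^2$ for $y\perp c$, such that the following holds for $0\le j\le\infty$, where $r_\infty:=0$.*

*(a) $\nabla F(x^*)=-\lambda c$. For finite $j$, $|G_j(x^*)-\eta|\le Mr_j^{(d+1)/2}$, and $|\nabla G_j(x^*)+\lambda c|$ is at most $Mr_j^{(d-1)/2}$ and is $o(r_j^{(d-1)/2})$.*

*(b) For finite $j$, $\|\nabla^2G_j+H\|\le Mr_j^{1/2}$ on $B(x^*,r_j)$.*

*(c) For $|w|\le r_0$,*
$$\big|G_j(x^*+w)-G_j(x^*)-\nabla G_j(x^*)^Tw+\tfrac12w^THw\big|\le M(|w|+r_j)^{1/2}|w|^2 .$$

*Proof of Lemma 4.* By Lemma 3, on $B(x^*,r_i)$ we have $|\partial^\alpha W_i|\le Mr_i^{(d+1)/2-|\alpha|}$ for $|\alpha|\le3$, and $|G_j-G_i|\le Mr_i^{(d+1)/2}$ for all $j\ge i$. Note that $(d+1)/2\ge5/2$.

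Summing over $i$ shows that $\nabla G_j(x^*)$ converges to a limit $-g$, with error at most $C\sum_{i\ge j}\beta_i(x^*)$. Likewise $\nabla^2G_j(x^*)$ converges to a limit $-H$, with error at most $Mr_j^{1/2}$. The third derivatives of $G_j$ on $B(x^*,r_j)$ are at most $Mr_j^{-1/2}$. This proves (b), the bounds in (a) with $g$ in place of $\lambda c$, and (c) for $|w|\le r_j$.

If $r_{i+1}<|w|\le r_i$ with $i<j$, the left-hand sides of (c) for $j$ and for $i$ differ by at most $Mr_i^{5/2}$. This proves (c) for finite $j$. Letting $j\to\infty$ gives

$$F(x^*+w)=\eta-g^Tw-\tfrac12w^THw+O(M|w|^{5/2}). \tag{10}$$

By (7), $g=\lambda c$ with $\lambda\ge1/A$, and $\lambda\le C$ because $F$ is Lipschitz.

Finally, let $y\perp c$ be a unit vector and $s>y^THy/(2\lambda)$. By (10) the point $x^*+ty-t^2sc$ is feasible for small $t$, so (G2) gives $s\ge1/A$. Hence $y^THy\ge2\lambda/A\ge2A^{-2}$. $\square$

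Let $H_0:=\Pi H\Pi$, regarded as an operator on $c^\perp$. For large $n$ we have $h=r_J$ for some $J\ge 0$. Put $\tau:=h^{(d-1)/2}$. By (B), the numbers $\tau$, $\rho_n$ and $(nh)^{-1/2}$ are of the same order. For a smooth function $\xi$ we consider the condition

**(N)** $\quad|\xi(x^*)|\le Th^{d/2},\quad|\nabla\xi(x^*)|\le T\tau,\quad\sup_X|\nabla\xi|\le Th^{5/4},\quad\sup_{B(x^*,h)}\|\nabla^2\xi\|\le Th^{1/2}.$

**Lemma 5.** *Let $\xi$ satisfy (N), and let $G=G_J+\xi$ or $G=F+\xi$. If $h\le1/M$ for a suitable $M$, then (1) with $G$ in place of $F$ has a solution, and every solution $\hat x$ satisfies*

$$|\hat x-x^*|\le M\tau,\qquad|\hat x-x^*-H_0^{-1}\Pi\nabla G(x^*)|\le Mh^{1/(16d)}\tau,\qquad|c^T(\hat x-x^*)|\le Mh^{d/2}.$$

*Proof of Lemma 5.* Put $\Delta_0:=G(x^*)-\eta$ and $\Delta_1:=\nabla G(x^*)+\lambda c$. By Lemma 4(a) and (N), $|\Delta_0|\le Mh^{1/2}\tau$ and $|\Delta_1|\le M\tau$.

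The first order Taylor remainder of $\xi$ at $x^*$ is at most $Th^{1/2}|w|^2$ for $|w|\le h$. For $h<|w|\le r_0$ it is at most $2Th^{5/4}|w|\le2Th^{1/4}|w|^2$.

Write $w=sc+y$ with $y\perp c$, and put $m:=\max(|w|,\tau)$ and $q(y):=\frac12y^THy-\Delta_1^Ty$. Lemma 4(c) gives, for $|w|\le r_0$,

$$G(x^*+w)-\eta=\Delta_0-\lambda s-q(y)+R(w),\qquad|R(w)|\le M\big(|s|m+(m+h)^{1/4}m^2\big). \tag{11}$$

On $c^\perp$ the function $q$ is minimized at $y_0:=H_0^{-1}\Pi\nabla G(x^*)$. We have $|y_0|\le M\tau$ and $q(y)-q(y_0)\ge A^{-2}|y-y_0|^2$.

Define $s_0$ by $\lambda s_0=\Delta_0-q(y_0)-h^{1/8}\tau^2$. Then $|s_0|\le Mh^{1/2}\tau$ and $|R(s_0c+y_0)|\le Mh^{1/4}\tau^2$. So for small $h$ the point $x^*+s_0c+y_0$ is feasible for $G$.

Now let $\hat x=x^*+w$ be a solution. Since $\sup_X|G-F|\le Mh$, property (G3) gives $m\le Mh^{1/(2d)}$, and (11) applies. Optimality and feasibility yield

$$\lambda s_0\le\lambda s\le\Delta_0-q(y)+R(w).$$

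First, this implies $|s|\le M(h^{1/2}\tau+m^2)\le Mh^{1/(2d)}m$, and hence $|R(w)|\le Mh^{1/(8d)}m^2$. Second, it implies

$$q(y)-q(y_0)\le R(w)+h^{1/8}\tau^2\le Mh^{1/(8d)}m^2 .$$

Together these give $|w-y_0|\le Mh^{1/(16d)}m$. For $h\le1/M$, with $M$ enlarged, the right-hand side is at most $m/2$, so $m\le M\tau$. The three assertions follow. $\square$

**Lemma 6.** *Let $\xi$ be a random smooth function such that, for all $x\in X'$,*

$$\|\xi(x)\|_{L^2(P)}\le Ch^{d/2},\qquad\|\partial^\alpha\xi(x)\|_{L^{4d}(P)}\le Ch^{(d+1)/2-|\alpha|}\quad(1\le|\alpha|\le3).$$

*Then, for each fixed $x^*\in X$, (N) holds with probability at least $1-C/T$. The function $\xi=F_n-G_J$ satisfies these assumptions.*

*Proof of Lemma 6.* The embedding $W^{1,4d}\subset L^\infty$, rescaled to balls of radius $h$, shows that for $|\alpha|=1,2$ the assumed bound also holds for $\sup_{B(x,h)}|\partial^\alpha\xi|$, $x\in X$. For $|\alpha|=2$ it is $Ch^{(d-3)/2}\le Ch^{1/2}$. Covering $X$ by $Ch^{-d}$ balls gives

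$$\big\|\sup\nolimits_X|\nabla\xi|\,\big\|_{L^{4d}(P)}\le Ch^{-1/4}h^{(d-1)/2}\le Ch^{5/4}.$$

Markov's inequality proves the first assertion.

The function $F_n-G_J$ is a centered mean of $n$ bounded independent terms, and $1/n\le h^d$. This gives the $L^2$ bound. For $|\alpha|\ge1$ and $p\geq1$, (2) and (3) give $\mathbb E|\partial^\alpha_xY_h(x,Z)|^p\le C_ph^{1-p|\alpha|}$.

Rosenthal's inequality [15] states that $\mathbb E|\sum X_i|^p\le C_p\big((\sum\mathbb EX_i^2)^{p/2}+\sum\mathbb E|X_i|^p\big)$ for independent centered variables and $p\ge2$. Since $nh\ge1$, it bounds the $L^{4d}$ norm by $Ch^{-|\alpha|}(h/n)^{1/2}\le Ch^{(d+1)/2-|\alpha|}$. $\square$

**Proof of Theorem 1.** Take $T=A$. Suppose first that $h\le1/M$. By Lemmas 3, 5 and 6, the event that $\theta\in\Theta_\varepsilon(f)$ and $\Psi_n(\theta)\not\subset B(x^*,M\rho_n)$ has probability at most $C/A$. If $h>1/M$, then after enlarging $M$ we have $M\rho_n\ge\operatorname{diam}X$, and this event is empty.

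Here $M\le e^{C_1A^d}$, where $C_1$ does not depend on $n$ or $f$. Choose $A=(C_1^{-1}\log\kappa)^{1/d}$. If this number is less than $2$, the assertion is trivial for large $C$. $\square$

By Lemma 3, almost every $\theta\in\Theta_0(f)$ belongs to $\Theta^A$ for some rational $\varepsilon>0$ and some integer $A$. In the remaining proofs we consider such a $\theta$, and constants may depend on it.

**Proof of Theorem 2.** Let $\xi=F_n-G_J$. By Lemma 4(a), $\Pi\nabla G_J(x^*)=o(\tau)$. Since $T$ is arbitrary, Lemmas 5 and 6 give $\hat x_n-x^*=O_P(\tau)$, $c^T(\hat x_n-x^*)=O_P(n^{-1/2})$ and

$$H_0\Pi(\hat x_n-x^*)=\frac1n\sum_{i=1}^n\big(D_i(x^*)-\mathbb ED_i(x^*)\big)+o_P(\tau).$$

We show that the eigenvalues of $\Sigma_n:=h\operatorname{Cov}D_1(x^*)$ on $c^\perp$ stay away from $0$ and $\infty$. The vector $\nabla Y:=\nabla_xY_h(x^*,Z)$ is bounded by $C/h$ and vanishes outside an event of probability $Ch$. This gives the upper bound.

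For the lower bound let $e\perp c$ be a unit vector. We have $\mathbb E|\nabla Y|\ge|\nabla G_J(x^*)|\to\lambda$. Consider the event that two blocks satisfy $|\gamma_l|\le Ch$, or that one block satisfies both $|\gamma_l|\le Ch$ and $|e^T\nabla_x\gamma_l|\le t$. By (2) it has probability at most $Ch(h+t)$, so it contributes at most $C(h+t)$ to $\mathbb E|\nabla Y|$. Outside this event, (3) and (4) give

$$|e^T\nabla Y|\ge t|\nabla Y|/C-C\,\mathbf 1\{\nabla Y\ne0\}.$$

Fixing a small $t$, we get $\mathbb E|e^T\nabla Y|\ge\delta_1>0$ for large $n$, uniformly in $e$. By the Cauchy–Schwarz inequality, $\mathbb E(e^T\nabla Y)^2\ge\delta_1^2/(Ch)$. Since $\mathbb E\nabla Y$ is bounded, the lower bound follows.

As $nh\to\infty$, Lindeberg's theorem now gives $\sqrt{nh}\,\Sigma_n^{-1/2}H_0\Pi(\hat x_n-x^*)\to N(0,I_{d-1})$.

It remains to replace $H_0$ and $\Sigma_n$ with their estimates. Because $\tau/h\to0$, Lemma 4(b) and (N) show that $\hat H_n\to H_0$ in probability. The matrix $\frac hn\sum_iD_i(x^*)D_i(x^*)^T$ has mean $\Sigma_n+O(h)$, and its entries have variance $O(1/(nh))$. When $\hat x_n\in B(x^*,h)$, passing from $x^*$ to $\hat x_n$ affects only $O_P(nh)$ summands, and changes each by at most $Ch^{-3}|\hat x_n-x^*|$. So the matrix changes by $O_P(\tau/h)$. Hence $nh\hat\Sigma_n-\Sigma_n\to0$ in probability, and all assertions follow. $\square$

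Both lower bounds use the fact that the active constraint carries mass.

**Lemma 7.** *For each unit vector $e$ there is a $\delta_1>0$ such that for all small $s>0$ the following event has probability at least $\delta_1s$: for some $l$,*

$$-s\le\gamma_l(x^*,Z^l)\le0,\qquad|e^T\nabla_x\gamma_l(x^*,Z^l)|\ge\delta_1,\qquad\gamma_{l'}(x^*,Z^{l'})\le-\delta_1\ \text{ for }l'\ne l .$$

*Proof of Lemma 7.* By (10), $F(x^*)-F(x^*+sc/C)\ge\lambda s/(2C)$ for small $s$. So with at least this probability all $\gamma_l(x^*,Z^l)$ are nonpositive and one of them is at least $-s$. By (2), the two further requirements remove probability at most $Cs\delta_1$. $\square$

**Proof of Theorem 3.** *Step 1: where to perturb.* Choose $A$ with $\nu(\Theta^A)>0$ and let $\theta\in\Theta^A$. The subset of $\mathcal Z^k$ described in Lemma 7 has volume at most $Cs$, so it contains a point where $f\ge\delta_1/C$. Letting $s\to0$ and using continuity, we find a point $z$ with $f(z)>0$ at which one $\gamma_l(x^*,z^l)$ is zero and the others are negative.

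There are only countably many balls with rational center and radius. After renumbering the blocks, we therefore find a set $\Theta''\subset\Theta^A$ of positive measure and open balls $V_1,\dots,V_k$ with the following properties. The density $f$ is bounded away from zero on $V_1\times\dots\times V_k$. For each $\theta\in\Theta''$, the function $\gamma_1(x^*,\cdot)$ has a zero in $V_1$, and $\gamma_l(x^*,\cdot)<0$ on the closure of $V_l$ for $l\ge2$. We decrease $b$ so that $b\le f\le C_0-b$ on the product of the balls.

*Step 2: a random density.* Let $\chi\not\equiv0$ be smooth, radial and supported in the unit ball, with $|\chi|\le1$ and $\int\chi=0$. Let $\varphi_l\in C_c^\infty(V_l)$ be nonzero with values in $[0,1]$. Shift the lattice $2h\mathbb Z^d$ uniformly at random, and let $p$ run through its points with $B(p,h)\subset V_1$. With independent symmetric signs $\omega_p$ put

$$g(z):=f(z)+b\sum_p\omega_p\,\chi\Big(\frac{z^1-p}h\Big)\prod_{l\ge2}\varphi_l(z^l).$$

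Then $g\in\mathcal F$ and $\|g-f\|_\infty\le b$. The sample is drawn from $g$. The probability function of $g$ is $F+\xi$ with

$$\xi(x)=b\,h^d\,\Phi(x)\sum_p\omega_pY^\chi(x,p).$$

Here $Y^\chi$ is $Y^1_h$ with $\chi$ in place of $K$. The function $\Phi(x):=\prod_{l\ge2}\int_{\{\gamma_l(x,\cdot)\le0\}}\varphi_l$ is smooth, and equals a positive constant near $x^*$.

By (2) and (3), at most $Ch^{1-d}$ terms contribute at any $x$. Rosenthal's inequality, conditionally on the shift, gives $\|\partial^\alpha\xi(x)\|_{L^{4d}}\le Ch^{(d+1)/2-|\alpha|}$ for $|\alpha|\le3$. By Lemmas 5 and 6, with probability at least $1-C/T$ the problem for $g$ is solvable and each of its solutions $x_g$ satisfies

$$|x_g-x^*|\le M\tau,\qquad |x_g-x^*-H_0^{-1}\Pi\nabla\xi(x^*)|\le Mh^{1/(16d)}\tau .$$

*Step 3: many relevant signs are unobserved.* Fix $\theta\in\Theta''$ and a unit vector $e\perp c$. Call a point $p$ with $B(p,h)\subset V_1$ *sensitive* if $|e^T\nabla_xY^\chi(x^*,p)|\ge\delta_2/h$.

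The marginal $\bar\chi$ is not identically zero, since its Fourier transform is the restriction of the radial function $\hat\chi$ to a line. By (V$\gamma$), $e^T\nabla_x\gamma_1$ does not vanish identically on the part of the surface $\{\gamma_1(x^*,\cdot)=0\}$ in $V_1$. Hence (4) shows that, for small $\delta_2$ and $h$, the sensitive points fill a volume of at least $\delta_2h$.

Call $p$ *empty* if no $Z_i^1$ lies in $B(p,h)$. Given the shift and the signs, this has probability at least $(1-Ch^d)^n$, which is bounded away from zero by (B). Let $N$ be the number of lattice points that are sensitive and empty. Then $N\le Ch^{1-d}$, and $\mathbb EN$ is at least a positive multiple of $h^{1-d}$. Hence $P(N\ge\delta_3h^{1-d})\ge\delta_3$ for some $\delta_3>0$.

*Step 4: conclusion.* Condition on the shift, the sample and all signs except these $N$. The likelihood does not involve the $N$ signs, so they are still independent and symmetric. Their coefficients in $e^T\nabla\xi(x^*)$ have modulus at least a positive multiple of $h^{d-1}=\tau^2$.

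On the event $N\ge\delta_3\tau^{-2}$, the Littlewood–Offord inequality bounds the conditional probability of

$$|e^T\nabla\xi(x^*)-e^TH_0\Pi(\tilde x_n-x^*)|\le t\tau$$

by $C(t+\tau)$. This is at most $1/2$ for a small fixed $t$ and large $n$. Choose $T$ with $C/T\le\delta_3/4$ in Step 2. Then for large $n$, with probability at least $\delta_3/4$, every solution $x_g$ lies in $B(x^*,\varepsilon/2)$ and satisfies $|\tilde x_n-x_g|\ge t\tau/(2\|H_0\|)$.

The constants and the threshold for $n$ do not depend on the estimator, and they can be taken uniform on a subset of $\Theta''$ of positive measure. For each $g$ the solution is unique for almost every feasible $\theta$. Integrating over this subset and applying Fubini's theorem yields a realization of $g$ with the asserted property. $\square$

**Proof of Theorem 4.** Let $\zeta_n:=\tilde F_n-F$. For $x\in X$ and $s>0$,

$$\mathbb E\sup_{x'\in X,\ |x'-x|\le s}|\zeta_n(x')-\zeta_n(x)|\le C\sqrt{s/n}. \tag{12}$$

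Indeed, by (2) the differences of indicators involved have an envelope of $L^2$ norm at most $C\sqrt s$. They can be covered by $N(u)\le(1+Cs/u^2)^d$ brackets of $L^2$ size $u$. The maximal inequality [17, Corollary 19.35] bounds the left-hand side by $Cn^{-1/2}\int_0^{C\sqrt s}\sqrt{1+\log N(u)}\,du$, which gives (12).

Put $r:=n^{-1/3}$ and $\Delta:=\zeta_n(x^*)=O_P(n^{-1/2})$. Fix a unit vector $e\perp c$ and a small $t>0$. Apply Lemma 7 with $s=\delta_1tr/2$. For large $n$, on the event of that lemma all inequalities hold at $x^*$, but one is violated at $x^*+tre$ or at $x^*-tre$.

So for one of these two points, say $x_1$, the centered variable $D:=\zeta_n(x_1)-\zeta_n(x^*)$ has variance at least $\delta_2tr/n=\delta_2tr^4$. Here $\delta_2>0$ does not depend on $t$. The summands of $D$ are $O(1/n)=o(r^2)$. By Lindeberg's theorem, $\liminf P(D\ge3tr^2)\ge0.45$ if $t$ is small.

Let $x_2:=x_1+\lambda^{-1}(\Delta+tr^2)c$. Since $x_2-x_1=O_P(n^{-1/2})$, (12) gives $\zeta_n(x_2)-\zeta_n(x_1)=O_P(n^{-3/4})=o_P(r^2)$. Together with (10),

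$$\tilde F_n(x_2)\ge\eta+D-tr^2-Ct^2r^2+o_P(r^2).$$

Take $t\le1/C$. Then $x_2$ is feasible for SAA with probability at least $0.45-o(1)$, and $\lambda c^T(x_2-x^*)=\Delta+tr^2$.

On the other hand, by (10) every SAA-feasible point $x\in B(x^*,\delta r)$ satisfies

$$\lambda c^T(x-x^*)\le\Delta+C\delta^2r^2+\sup_{x'\in B(x^*,\delta r)}|\zeta_n(x')-\zeta_n(x^*)| .$$

By (12) the supremum has mean at most $C\sqrt\delta\,r^2$. For small $\delta$ the right-hand side is therefore less than $\Delta+tr^2$ with probability at least $0.95$. Hence, with probability at least $0.4-o(1)$, no point of $B(x^*,\delta r)$ is optimal. $\square$
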